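\documentclass{article}
\usepackage{times,natbib,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{{\top}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\rank}{rank}

\title{\bf\Large A Direct Proof That Pairwise Co-occurrences Identify\\ a Sufficiently Scattered Hidden Markov Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Huang, Fu and Sidiropoulos that determinant minimization recovers a hidden Markov model from its pairwise co-occurrence probabilities, provided that the emission matrix is \emph{sufficiently scattered} and the joint distribution of consecutive hidden states has full rank. Earlier proofs obtain a change of basis from rank and column-space arguments, and then invoke Hadamard's inequality. We keep their overall plan but write the change of basis down explicitly. What remains is two matrix identities and one use of the arithmetic--geometric mean inequality. We also show that any proof of the theorem must establish the volume bound supplied by that last step, and that the new proof carries over to inexact co-occurrence probabilities.
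\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) explains an observed sequence $\{Y_t\}$ by an unobserved Markov chain $\{X_t\}$, with each $Y_t$ drawn from a distribution that depends only on $X_t$. A stationary HMM with hidden states $x_1,\dots,x_K$ and outputs $y_1,\dots,y_N$ is specified by two matrices:
\begin{itemize}
\item the emission matrix $M\in\R^{N\times K}$, with $M_{nk}=\Pr[Y_t=y_n\mid X_t=x_k]$;
\item the matrix $\Theta\in\R^{K\times K}$, with $\Theta_{kj}=\Pr[X_t=x_k,X_{t+1}=x_j]$.
\end{itemize}
The probabilities $\Omega_{n\ell}=\Pr[Y_t=y_n,Y_{t+1}=y_\ell]$ can be estimated by counting, and they satisfy
\begin{equation}\label{eq:model}
\Omega=M\Theta M^\T .
\end{equation}
Many pairs $(M,\Theta)$ can produce the same $\Omega$. The main theorem of \citet{hfs18} gives conditions under which the true pair is the one with the smallest $|\det\Theta|$. Our subject is how little is needed to prove it.

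\subsection{Related work}\label{sec:related}

The sufficiently scattered condition comes from the uniqueness analysis of nonnegative matrix factorization (NMF) by \citet{hss14}. \citet{fu15} and \citet{lin15} proved that volume minimization recovers the true factors under conditions of this kind, the latter through the geometry of regular simplices and balls.

For the model~\eqref{eq:model}, \citet{hfs18} take their theorem from \citet{hfs16} and refer there for the proof. The same method is written out for two factors by \citet{fu18}, and for $U_1GU_2^\T$ by \citet[Theorem~4.2 and Corollary~4.2.1]{saha25}, whose version is the shortest we know. Recent identifiability results follow this method or reduce to it \citep{qi26,vu26}. Applied to~\eqref{eq:model}, it has four stages.
\begin{enumerate}
\item Show that a sufficiently scattered matrix has rank $K$, so that $\Omega$ has rank $K$. The first fact is Lemma~1 of \citet{hfs16}; the second is a hypothesis in \citet{saha25}.
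\item Deduce that a competing emission matrix has rank $K$ and the same column space as the true one, so that the two differ by some nonsingular matrix $A$.
\item Use the scattering condition to bound the columns of $A$.
\item Bound $|\det A|$ by Hadamard's inequality, and examine the case of equality.
\end{enumerate}

\subsection{This paper}

We bypass the rank and column-space arguments. One line shows that the true emission matrix has a left inverse $L$, and we \emph{define} $A$ to be $L$ times the competing emission matrix. Multiplying~\eqref{eq:model} by $L^\T$ and $L$ then gives all the algebraic properties of $A$ that are needed. The rank of $\Omega$, the rank of the competing emission matrix, and their column spaces never enter. In the last stage the arithmetic--geometric mean (AM--GM) inequality suffices, so the proof quotes neither Hadamard's inequality nor any result on NMF.

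This is a simplification of the known argument, which was already short, and not a new principle. The idea of bounding the determinant of a change of basis through the lengths of its columns belongs to \citet{fu15} and \citet{hfs16}. Applying AM--GM to the eigenvalues of a Gram matrix is the main step in a textbook proof of Hadamard's inequality, and one-sided inverses are a routine tool in this area \citep[e.g.,][proof of Theorem~7.1]{vu24}. Proposition~\ref{prop:floor} explains why the determinant bound stays: the theorem itself implies it. Proposition~\ref{prop:noise} shows a further benefit of the explicit definition of $A$. Neither proposition is used in the proof of the theorem.

\section{Identifiability of HMMs from Two Matrix Identities}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\ones$ is the all-ones vector, $e_1,\dots,e_K$ are the coordinate vectors, and inequalities between arrays are entrywise. The following is Definition~1 of \citet{hfs18}, with its cones written out.

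\begin{definition}[sufficiently scattered]\label{def:ssc}
A nonnegative matrix $M\in\R^{N\times K}$ is \textbf{sufficiently scattered} if, for every $x\in\R^K$ with $Mx\geq0$,
\begin{itemize}
\item[(S1)] $\|x\|\leq\ones^\T x$, and
\item[(S2)] equality holds only if $x$ is a nonnegative multiple of a coordinate vector.
\end{itemize}
\end{definition}

Their identification criterion is
\begin{subequations}\label{prob:main}
\begin{align}
\minimize_{\Theta\in\R^{K\times K},\,M\in\R^{N\times K}}\quad & |\det\Theta|\\
\text{subject to}\quad & \Omega=M\Theta M^\T,\label{eq:fit}\\
&\Theta\geq0,\quad \Theta\ones=\Theta^\T\ones,\quad \ones^\T\Theta\ones=1,\label{eq:cTheta}\\
&M\geq0,\quad \ones^\T M=\ones^\T.\label{eq:cM}
\end{align}
\end{subequations}

\begin{theorem}[\citealp{hfs16,hfs18}]\label{thm:main}
Let $(M_\natural,\Theta_\natural)$ be feasible for~\eqref{prob:main}, with $\rank(\Theta_\natural)=K$ and $M_\natural$ sufficiently scattered. Then for every optimal solution $(M_\star,\Theta_\star)$ of~\eqref{prob:main} there is a permutation matrix $\Pi$ with
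\[
M_\natural=M_\star\Pi,\qquad \Theta_\natural=\Pi^\T\Theta_\star\Pi .
\]
\end{theorem}

\begin{proof}
If $M_\natural x=0$, then $\|x\|\leq\ones^\T x=\ones^\T M_\natural x=0$ by (S1). So $M_\natural$ has a left inverse $L$. Put $A=LM_\star$. Multiplying $M_\natural\Theta_\natural M_\natural^\T=M_\star\Theta_\star M_\star^\T$ by $L^\T$ on the right, and then by $L$ on the left, gives
\begin{equation}\label{eq:two}
M_\natural\Theta_\natural=M_\star\,\Theta_\star A^\T,\qquad
\Theta_\natural=A\,\Theta_\star A^\T .
\end{equation}
By the second identity, $A$ and $\Theta_\star$ are nonsingular. Substituting it into the first and cancelling $\Theta_\star A^\T$ leaves $M_\natural A=M_\star$. Thus each column $a_k$ of $A$ satisfies $M_\natural a_k\geq0$ and $\ones^\T a_k=\ones^\T M_\natural a_k=1$. Now optimality, AM--GM for the (positive) eigenvalues of $A^\T A$, and (S1) give, in that order,
\begin{equation}\label{eq:chain}
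1\;\leq\;\frac{|\det\Theta_\natural|}{|\det\Theta_\star|}\;=\;\det(A^\T A)\;\leq\;
\Bigl(\frac1K\sum_{k=1}^K\|a_k\|^2\Bigr)^{K}\;\leq\;1 .
\end{equation}
Hence $\|a_k\|=1=\ones^\T a_k$ for all $k$, and each $a_k$ is a coordinate vector by (S2). Being nonsingular, $A$ is a permutation matrix. Take $\Pi=A^\T$.
\end{proof}

Apart from the hypotheses, the only estimate in the proof is the middle inequality of~\eqref{eq:chain}. It has a geometric meaning. The columns of $A$ span a simplex in the hyperplane $\ones^\T x=1$, and $|\det A|$ is the ratio of its volume to that of the probability simplex. The probability simplex is regular, and it is inscribed in the ball
\[
\mathcal B=\{x:\ones^\T x=1,\ \|x\|\leq1\}.
\]
So the estimate delivers the classical fact that no simplex in a ball is larger than the inscribed regular one.

One might hope to avoid this fact by exploiting the constraints~\eqref{eq:cTheta}, which the proof did not use. This is not possible, because every simplex strictly inside $\mathcal B$ gives rise to a competitor in some instance of the theorem.

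\begin{proposition}\label{prop:floor}
Let $K\geq2$, and let $A\in\R^{K\times K}$ be nonsingular, with $\ones^\T A=\ones^\T$ and all columns of norm less than $1$. Then for some $N$ there are a pair $(M_\natural,\Theta_\natural)$ satisfying the hypotheses of Theorem~\ref{thm:main}, and a pair $(M',\Theta')$ feasible for the same $\Omega$, such that $M'$ is not a column permutation of $M_\natural$ and
\[
|\det\Theta_\natural|=(\det A)^2\,|\det\Theta'| .
\]
\end{proposition}

The construction is in Appendix~\ref{app:floor}. The feasible set of~\eqref{prob:main} is compact, so the minimum is attained, and Theorem~\ref{thm:main} forces $|\det\Theta_\natural|<|\det\Theta'|$, that is, $|\det A|<1$. By continuity, $|\det A|\leq1$ whenever the columns of $A$ lie in $\mathcal B$. Every proof of Theorem~\ref{thm:main} therefore also proves the extremal property of the regular simplex, in every dimension.

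\section{Application: Inexact Co-occurrence Probabilities}

When $\Omega$ is only estimated, a fitted emission matrix need not have the same column space as $M_\natural$, and stage~2 in \S\ref{sec:related} no longer applies. Our matrix $A$ is still defined, and the identities~\eqref{eq:two} merely acquire error terms.

\begin{proposition}\label{prop:noise}
Let $(M_\natural,\Theta_\natural)$ be as in Theorem~\ref{thm:main}. There is a constant $c$, depending only on this pair, with the following property. If $(\widehat M,\widehat\Theta)$ satisfies \eqref{eq:cTheta}, \eqref{eq:cM},
\[
\|\widehat M\widehat\Theta\widehat M^\T-\Omega\|_F\leq\varepsilon
\qquad\text{and}\qquad
|\det\widehat\Theta|\leq|\det\Theta_\natural| ,
\]
then for some permutation matrix $\Pi$,
\[
\|M_\natural-\widehat M\Pi\|_F+\|\Theta_\natural-\Pi^\T\widehat\Theta\Pi\|_F\leq c\,\varepsilon .
\]
\end{proposition}

Appendix~\ref{app:noise} contains the proof. For example, suppose that $\|\widehat\Omega-\Omega\|_F\leq\varepsilon/2$ and that \eqref{eq:fit} is relaxed to $\|M\Theta M^\T-\widehat\Omega\|_F\leq\varepsilon/2$. The true pair remains feasible, so the proposition applies to every minimizer.

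The closest result is that of \citet{barbarino25} for two-factor minimum-volume NMF. Their general bound is of order $\sqrt\varepsilon$, with a sharper one near separability, and its dependence on a scattering parameter is explicit. The bound above is linear in $\varepsilon$, but its constant depends on the particular ground truth and is not made explicit.

\section{Conclusion}

The identifiability of a sufficiently scattered HMM from pairwise co-occurrences follows from the two identities~\eqref{eq:two} and the chain~\eqref{eq:chain}. The identities replace the rank and column-space arguments of earlier proofs, and they persist under noise. The chain supplies a volume bound that the theorem itself implies.

\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

We first arrange that $A\ones>0$. The centroid $g=A\ones/K$ satisfies $\ones^\T g=1$ and $1/\sqrt K\leq\|g\|<1$. So the segment from $\ones/K$ to $e_1$ contains a point $b\neq e_1$ with $\|b\|=\|g\|$, and this point has $b>0$. If $g\neq b$, let $Q$ be the reflection in the hyperplane $(g-b)^\perp$. It maps $g$ to $b$, and it fixes $\ones$ because $\ones^\T(g-b)=0$. Replacing $A$ by $QA$ preserves the column sums, the column norms and $|\det A|$.

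Let $P$ be the convex hull of $e_1,\dots,e_K$ and the columns of $A$. The cone over $P$ is finitely generated, so by the Minkowski--Weyl theorem it equals $\{x:Gx\geq0\}$ for some matrix $G$. Scale $G$ by a positive number so that $\ones^\T Gx\leq1$ on $P$, and set
\[
M_\natural=\begin{bmatrix}G\\ \ones^\T-\ones^\T G\end{bmatrix},\qquad M'=M_\natural A .
\]
The added row is nonnegative on $P$, so $\{x:M_\natural x\geq0\}$ is still the cone over $P$. This cone contains the coordinate vectors and the columns of $A$. Hence $M_\natural$ and $M'$ are nonnegative, and their columns sum to one by construction.

The set $P$ lies in $\mathcal B$, and by strict convexity of the ball its only points of norm $1$ are $e_1,\dots,e_K$. So $M_\natural$ is sufficiently scattered, and in particular injective. As $A$ is not a permutation matrix, $M'$ is not a column permutation of $M_\natural$.

Finally, for $\delta>0$ put
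\[
\Theta'=\frac{\ones\ones^\T+\delta I}{K^2+K\delta},\qquad \Theta_\natural=A\Theta'A^\T .
\]
Both matrices are symmetric and positive definite, and the entries of each sum to one. For small $\delta$ both are entrywise positive, since $A\ones>0$. Thus both satisfy~\eqref{eq:cTheta}. Moreover $M_\natural\Theta_\natural M_\natural^\T=M'\Theta'(M')^\T$ and $\det\Theta_\natural=(\det A)^2\det\Theta'$.
\hfill\textbf{Q.E.D.}

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

All implied constants depend only on $(M_\natural,\Theta_\natural)$. The matrices $\widehat M$ and $\widehat\Theta$ have entries in $[0,1]$, so after enlarging $c$ it suffices to treat small $\varepsilon$.

Fix a left inverse $L$ of $M_\natural$, and put $A=L\widehat M$ and $S=\widehat\Theta A^\T$. Both are bounded. The multiplications that gave~\eqref{eq:two} now give
\begin{equation}\label{eq:twoeps}
M_\natural\Theta_\natural=\widehat MS+O(\varepsilon),\qquad \Theta_\natural=AS+O(\varepsilon).
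\end{equation}
For small $\varepsilon$, the matrix $AS$ has a bounded inverse, so $S^{-1}=(AS)^{-1}A$ is bounded. Substitute and cancel as before. Then take determinants in the second relation and use $|\det\widehat\Theta|\leq|\det\Theta_\natural|$. The results are
\begin{equation}\label{eq:approx}
M_\natural A=\widehat M+O(\varepsilon),\qquad (\det A)^2\geq1-O(\varepsilon).
\end{equation}

Let $P=\{x:M_\natural x\geq0,\ \ones^\T x=1\}$. By (S1), this is a polytope in $\mathcal B$, and $e_1,\dots,e_K$ are among its vertices. Every nonzero row of $M_\natural$ has a positive sum, so \eqref{eq:approx} gives $M_\natural(a_k+t\ones)\geq0$ for some $t=O(\varepsilon)$. It also gives $\ones^\T a_k=\ones^\T M_\natural a_k=1+O(\varepsilon)$. Rescaling $a_k+t\ones$ to sum to one therefore produces a point $b_k\in P$ with $b_k=a_k+O(\varepsilon)$. For $B=[b_1,\dots,b_K]$, AM--GM gives
\[
1-O(\varepsilon)\leq\det(B^\T B)\leq\Bigl(\frac1K\sum_{k=1}^K\|b_k\|^2\Bigr)^K .
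\]
Since all $\|b_k\|\leq1$, it follows that $1-\|b_k\|^2=O(\varepsilon)$ for every $k$.

It remains to make (S2) quantitative. By (S1), (S2) and the Cauchy--Schwarz inequality, vertices $u,v$ of $P$ satisfy $u^\T v<1$ unless $u=v$ is a coordinate vector. There are finitely many vertices, so there is a $\gamma>0$ with $1-u^\T v\geq\gamma$ for all pairs other than the $(e_j,e_j)$. Writing $b\in P$ as a convex combination $\sum_v\lambda_v v$ of vertices, we get
\[
1-\|b\|^2=\sum_{u,v}\lambda_u\lambda_v(1-u^\T v)
\geq\gamma\Bigl(1-\sum_j\lambda_{e_j}^2\Bigr)
\geq\gamma\bigl(1-\max_j\lambda_{e_j}\bigr)
\geq\frac\gamma2\min_j\|b-e_j\| ,
\]
where the last step uses $\|b-e_j\|\leq2(1-\lambda_{e_j})$.

Thus $A=E+O(\varepsilon)$, where every column of $E$ is a coordinate vector. For small $\varepsilon$, \eqref{eq:approx} rules out $\det E=0$, so $E$ is a permutation matrix. With $\Pi=E^\T$, relations \eqref{eq:approx} and \eqref{eq:twoeps} give $M_\natural=\widehat M\Pi+O(\varepsilon)$ and $\Theta_\natural=\Pi^\T\widehat\Theta\Pi+O(\varepsilon)$.
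\hfill\textbf{Q.E.D.}

\end{document}
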